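# Orders of existence of the Studniarski epiderivative of a smooth map

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask at which orders the Studniarski epiderivative of a map can exist at a given point. The spaces are finite-dimensional, and the ordering cone is closed, convex, pointed and not contained in a ray. For set-valued maps, every set of orders occurs. For single-valued $C^\infty$ maps with an unrestricted number of variables, the sets that occur are exactly the finite or cofinite sets which contain 1 and which contain each of 2, 3, 5 whenever they contain a larger number. If a $C^\infty$ map of $n$ variables has an epiderivative of some order at least 6, then it has one of order between 6 and a number $\rho(n)$ depending only on $n$. However, no primitive recursive function bounds $\rho$. Consequences for optimality conditions are given.

**Keywords** Higher-order Studniarski epiderivative · Existence · Strict efficient solution · Formal arc · Ackermann function

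**Mathematics Subject Classification** 49J53 · 90C29 · 90C46 · 14P10

## 1 Introduction

Starting from the derivatives of Studniarski [13] and the contingent epiderivative of Jahn and Rauh [8], Anh [1] introduced the $m$th-order Studniarski epiderivative $ED^mF(x_0,y_0)$ and used it to state optimality conditions. It is a single-valued map with a prescribed epigraph, so it may fail to exist. Its existence is a standing assumption in the optimality conditions of [1], and two of them assume it for every $m\ge2$.

Existence has been studied one order at a time: see [8, 11] for $m=1$, and [1, Proposition 3.2] for real-valued maps. Now the definition of $ED^mF$ makes no reference to lower-order directions or derivatives. It is therefore natural to ask whether different orders are really independent:

*Which sets of integers have the form $\mathcal O(F):=\{m\ge1 \mid ED^mF(x_0,y_0)\text{ exists}\}$?*

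We know of no earlier work on this question. Call $m\ge 1$ a *gap* of a set $M$ if $m\notin M$ but $M$ contains a larger integer. Assume that the spaces are finite-dimensional and that the closed pointed convex ordering cone is not contained in a ray. For set-valued maps there is no restriction (Example 2.1). For single-valued $C^\infty$ maps we prove the following.

- A set is $\mathcal O(F)$ for some such $F$, in some number of variables, if and only if it contains 1, is finite or cofinite, and has no gap at 2, 3 or 5 (Theorem 4.1). Thus existence at order 6 forces existence at order 5, but not at order 4.
- In $n$ variables, the first order $\ge6$ in $\mathcal O(F)$, if there is one, is bounded in terms of $n$ alone. The best bound $\rho(n)$ grows at least like the Ackermann function (Theorem 4.2). For instance, $\rho(7)\ge131072$, and $\rho(8)$ exceeds a tower of 65536 twos.

No analyticity, convexity, stability or directional compactness is assumed.

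Several ideas are borrowed. Nested sets of critical directions, and the coupling of different Taylor terms from order four on, are familiar in higher-order optimality conditions; see [5]. Reading orders of vanishing along arcs from a resolution is a standard method for Łojasiewicz exponents, cf. [4], and Lemma 3.2 is a real, directional relative of Greenberg's approximation theorem [6]. Uniform bounds for power series were obtained from ultraproducts in [2]. Theorem 4.2 parallels the results of Seidenberg [12] and Moreno Socías [10] on chains of polynomial ideals. We use lexicographic sequences as in [10], and the splitting of monomials into linear factors from [7]. Our chains consist of semialgebraic cones, which satisfy no descending chain condition in general, so the finiteness results for ideals do not apply to them.

Section 2 fixes the notation and the tools. Section 3 derives the restrictions on $\mathcal O(F)$, and Sect. 4 constructs maps with prescribed orders. Optimality conditions are discussed in Sect. 5.

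## 2 Preliminaries

Let $X=\mathbb R^n$, let $Y$ be a finite-dimensional Euclidean space, and let $C\subseteq Y$ be a closed pointed convex cone. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Fix a linear form $\ell$ with
$$\ell(c)\ge\|c\|\quad\text{for all }c\in C.$$
When $C$ is not contained in a ray, we also fix distinct $e_1,e_2\in C$ with $\ell(e_1)=\ell(e_2)=1$. The base point is always $(x_0,y_0)=(0,0)$.

**Definition 2.1** ([1]) Let $F:X\to2^Y$ with $0\in F(0)$, and let $m\in\mathbb N$.

(i) The $m$th-order Studniarski derivative is given by
$$D^mF(u):=\{y\mid\exists t_\nu\to0^+,\ \exists(u_\nu,y_\nu)\to(u,y),\ t_\nu^my_\nu\in F(t_\nu u_\nu)\}.$$
Its domain is denoted by $K_m(F)$.

(ii) Put $S^mF(u):=D^m(F+C)(u)$. The $m$th-order Studniarski epiderivative $ED^mF$ is the single-valued map whose epigraph is the graph of $S^mF$, if there is such a map.

Thus $m\in\mathcal O(F)$ if and only if every nonempty set $S^mF(u)$ is a translate of $C$. The sets $D^mF(u)$ are closed. We write $D^m$, $S^m$, $K_m$ when $F$ is understood.

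As in [1, Proposition 3.1 and Sect. 4], the epiderivative has a domain, which may be a proper subset of $X$.

*Example 2.1* Suppose that $C$ is not contained in a ray, and let $M\subseteq\mathbb N$ be arbitrary. Put $u^r=(1,1/r)\in\mathbb R^2$ and
$$\operatorname{gr}F=\{(0,0)\}\cup\{(su^r,s^re_i)\mid r\in\mathbb N\setminus M,\ 0<s\le1,\ i=1,2\}.$$
If $m\notin M$, then $S^m(u^m)=\{e_1,e_2\}+C$, which is not a translate of $C$. If $m\in M$, a sequence defining an element of $S^m(u)$, $u\ne0$, eventually uses only rays with $r>m$. Hence every nonempty $S^m(u)$ equals $C$. So $\mathcal O(F)=M$.

From now on, a *smooth map* is a single-valued $C^\infty$ map $F$ from a neighborhood of $0\in X$ to $Y$ with $F(0)=0$. Its homogeneous Taylor term of degree $j$ is $F_j$.

We use the following two results, in which $R$ is any real closed field.

**Curve selection** ([3, Proposition 8.1.13]) If $E\subseteq R^d$ is semialgebraic and $z\in\operatorname{cl}E$, there is a Nash curve $\sigma$ with $\sigma(0)=z$ and $\sigma(s)\in E$ for small $s>0$. Nash germs are identified with their Taylor series in $R[[s]]$; see [3, Sect. 8.1].

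**Principalization** ([14, Theorem 1.1.11], a form of Hironaka's theorem) Let $I$ be a nonzero ideal of $R[[x]]=R[[x_1,\dots,x_n]]$. There is a finite composition of blow-ups $Z\to\operatorname{Spec}R[[x]]$, which is an isomorphism outside $V(I)$, such that $Z$ is regular and the pullback of $I$ defines a divisor with strict normal crossings support.

## 3 Restrictions on the set of orders

In this section $F$ is smooth. We consider the condition
$$D^m(0)\subseteq C.\tag{$P_m$}$$

**Lemma 3.1**

(i) *If $m\in\mathcal O(F)$, then $(P_m)$ holds. Moreover, $(P_m)$ implies $(P_r)$ for all $r\le m$.*

(ii) *If $(P_m)$ holds, then $S^m(u)=D^m(u)+C$ for all $u$.*

(iii) *If $(P_{m+1})$ holds, then $D^m(u)\subseteq C$ for all $u$.*

(iv) *One has $K_{m+1}\subseteq K_m$. If $(P_{m+1})$ holds and $K_{m+1}=K_m$, then $ED^mF$ exists and is the zero map on $K_m$. In particular, $K_{m+1}\ne K_m$ for every gap $m$ of $\mathcal O(F)$.*

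*Proof* Condition $(P_m)$ is equivalent to the following statement:
$$\begin{gathered}\text{if }x_\nu\to0,\ F(x_\nu)\ne0\text{ and }\|x_\nu\|^m=o(\|F(x_\nu)\|),\\ \text{then all cluster points of }F(x_\nu)/\|F(x_\nu)\|\text{ lie in }C.\end{gathered}\tag{1}$$
Indeed, taking $t_\nu=\|F(x_\nu)\|^{1/m}$ shows that these cluster points belong to $D^m(0)$. Conversely, a sequence $x_\nu=t_\nu u_\nu$ defining a nonzero element of $D^m(0)$ satisfies the hypotheses of (1).

(i) The set $S^m(0)$ is invariant under multiplication by positive scalars. If it equals $y+C$, then $2y+C=y+C$, so $y=0$ (cf. [1, Proposition 3.3(i)]). Hence $D^m(0)\subseteq S^m(0)=C$. The second assertion follows from (1).

(ii) The inclusion "$\supseteq$" is clear. Let $t_\nu^{-m}F(t_\nu u_\nu)+c_\nu\to y$, where $c_\nu\in C$ and $u_\nu\to u$. If the first summand were unbounded, (1) would give a unit vector in $C\cap(-C)$. So both summands converge along a subsequence, and $y\in D^m(u)+C$.

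(iii) A sequence $x_\nu=t_\nu u_\nu$ defining a nonzero element of $D^m(u)$ satisfies $\|x_\nu\|^{m+1}=o(\|F(x_\nu)\|)$. Apply (1) with $m+1$.

(iv) If $u\in K_{m+1}$, then $0\in D^m(u)$. Under $(P_{m+1})$, parts (i)–(iii) then give $S^m(u)=C$, and $S^m(u)$ is empty for $u\notin K_m$. Finally, $(P_{m+1})$ holds at every gap $m$, by (i). □

*Remark 3.1* If $C$ is contained in a ray, every nonempty closed subset of $C$ has a least element. By Lemma 3.1(i)–(iii), $\mathcal O(F)$ then has no gaps. So gaps are a feature of vector problems.

Four orders require nothing beyond $(P_m)$.

**Proposition 3.1** *One has $1\in\mathcal O(F)$. If $m\in\{2,3,5\}$ and $(P_m)$ holds, then $m\in\mathcal O(F)$. Hence none of $2,3,5$ is a gap.*

*Proof* We use Lemma 3.1(i)–(iii) throughout. Since $D^1(u)=\{F_1(u)\}$, condition $(P_1)$ holds and $1\in\mathcal O(F)$.

Let $m=2$. Then $\pm F_1(u)\in C$ for all $u$. Hence $F_1=0$ and $D^2(u)=\{F_2(u)\}$.

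Let $m=3$. Then $F_1=0$ and $F_2(X)\subseteq C$. For $u_\nu\to u$,
$$t_\nu^{-3}F(t_\nu u_\nu)=t_\nu^{-1}F_2(u_\nu)+F_3(u)+o(1).$$
If this converges, then $F_2(u)=0$ and the limit lies in $F_3(u)+C$. In that case $F_3(u)$ is itself attained with $u_\nu=u$. So $S^3(u)=F_3(u)+C$ on $K_3$.

Let $m=5$. The quadratic form $\ell\circ F_2$ is positive semidefinite. Write $x=(v,w)\in V\times V^\perp$, where $V$ is its kernel. Since
$$\|F_2(v,w)\|\le\ell(F_2(v,w))=\ell(F_2(0,w)),$$
the polynomial $F_2(\cdot,w)$ is bounded, hence constant. Thus $F_2(v,w)=Q(w)$, with $\ell\circ Q$ positive definite. Also $F_3(\pm v,0)\in D^3(\pm v,0)\subseteq C$, so $F_3(v,0)=0$. Taylor's formula gives
$$F(v,w)=H(v,w)+F_5(v,0)+O\big(\|v\|^6+\|v\|^3\|w\|+\|v\|\|w\|^2+\|w\|^3\big).\tag{2}$$
Here $H(v,w)=Q(w)+B(v,w)+F_4(v,0)$, and $B$ is quadratic in $v$ and linear in $w$. Moreover,
$$H(v,w)=\lim_{t\to0^+}t^{-4}F(tv,t^2w)\in D^4(v,0)\subseteq C.$$

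Completing the square, we get $\ell(H(v,w))=\ell(Q(w-h(v)))+q(v)$, with a quadratic map $h$ and a quartic form $q\ge0$. The substitution $(v,w)\mapsto(v,w+h(v))$ is a diffeomorphism tangent to the identity, so it changes none of the sets $D^j(u)$, $S^j(u)$. We may therefore assume $h=0$.

Let $y\in D^5(u)$ be defined by $t_\nu$ and $t_\nu u_\nu=(v_\nu,w_\nu)$. Applying $\ell$ to (2) and using $2t^3\|w\|\le t^5+t\|w\|^2$, we obtain
$$\ell(Q(w_\nu))+q(v_\nu)=O(t_\nu^5+t_\nu\|w_\nu\|^2).$$
Hence $w_\nu=O(t_\nu^{5/2})$ and $q(v_\nu)=O(t_\nu^5)$. It follows that $u=(v,0)$ with $q(v)=0$, and that the remainder in (2) is $o(t_\nu^5)$. Since $H$ takes values in $C$, we have $y\in F_5(v,0)+C$.

On the other hand, $q(v)=0$ gives $H(v,0)=0$, so $t^{-5}F(tv,0)\to F_5(v,0)$. Thus $S^5(u)=F_5(u)+C$ on $K_5$. □

We next prove that the cones $K_m$ stabilize. In order to get bounds independent of $F$ afterwards, we work over an arbitrary real closed field $R$.

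Let $f\in R[[x]]$ with $f(0)=0$, and let $T_jf$ be its truncation at degree $j$. Define $L_j(f)$ as the set of $u\in R^n$ such that, for some $b\in R$,
$$(0,u)\in\operatorname{cl}\{(t,u')\mid t>0,\ |T_jf(tu')|\le bt^j\}.\tag{3}$$
This is a first-order condition, in the language of ordered fields, on $u$ and the coefficients of $T_jf$. It always holds for $u=0$. If $R=\mathbb R$ and $f$ is the Taylor series of $\|F\|^2$, then Taylor's formula and the finite dimension of $Y$ give
$$K_m(F)=L_{2m}(f).\tag{4}$$

A *formal arc of order $\kappa\ge1$ and direction $u\ne0$* is an element $\gamma\in R[[s]]^n$ with leading term $\lambda us^\kappa$, where $\lambda>0$.

**Lemma 3.2** *There is $N$, depending on $f$, such that for every $j>N$ the set $L_j(f)$ consists of $0$ and the directions of the formal arcs $\gamma$ with $f(\gamma)=0$.*

*Proof* We first claim that $u\ne0$ belongs to $L_j(f)$ if and only if there is a formal arc $\gamma$ with direction $u$ and some order $\kappa$ such that
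$$\operatorname{ord}f(\gamma)\ge j\kappa.\tag{5}$$
In (5), $f$ may be replaced by $T_jf$. If $u\in L_j(f)$, curve selection in (3) gives a curve $(t(s),u'(s))$, and $\gamma=t(s)u'(s)$ satisfies (5). Conversely, truncate $\gamma$ at degree $j\kappa$, which preserves (5). Then $t=\lambda s^\kappa$ and $u'=\gamma(s)/t$ verify (3). This proves the claim.

It remains to find $N$ such that an arc satisfying (5) with $j>N$ can be replaced by an arc with the same direction on which $f$ vanishes. We may assume $f\ne0$.

Let $\mathfrak m=(x_1,\dots,x_n)$, and apply principalization to $f\mathfrak m$. Let $N$ be the largest multiplicity of the finitely many components of the resulting divisor. The local rings of $Z$ are factorial. So at each point of $Z$ there are regular parameters $z_1,\dots,z_d$ in which
$$x=z^\alpha U,\qquad f=z^\beta W,\qquad\beta_i\le N\ \text{ for all } i.\tag{6}$$
Here $W$ is a unit, and $U$ is an $n$-tuple with at least one unit entry.

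Let $\gamma$ satisfy (5) with $j>N$, and suppose $f(\gamma)\ne0$. The generic point of $\operatorname{Spec}R[[s]]$ is then mapped outside $V(f\mathfrak m)$. By the valuative criterion of properness, $\gamma$ lifts to $Z$. The center of the lift has residue field $R$, so its completed local ring is $R[[z_1,\dots,z_d]]$. The lift is given by series $z_i(s)\in sR[[s]]$, of orders $\kappa_i\le\infty$. By (6), with the convention $0\cdot\infty=0$,
$$\kappa=\sum_i\alpha_i\kappa_i,\qquad\operatorname{ord}f(\gamma)=\sum_i\beta_i\kappa_i.$$

If $\beta_i>0$ implied $\alpha_i>0$ for all $i$, we would have $\operatorname{ord}f(\gamma)\le N\kappa$, contrary to (5). So $\beta_i>0=\alpha_i$ for some $i$. Replace this one series $z_i(s)$ by $0$. The resulting local $R$-homomorphism
$$R[[x]]\to R[[z]]\to R[[s]]$$
is substitution of an arc $\gamma'$. By (6), $f(\gamma')=0$. Neither $z(s)^\alpha$ nor $U(0)\neq0$ has changed, so $\gamma'$ and $\gamma$ have the same leading term. □

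Let $K_\infty(F)$ consist of $0$ and the directions of the real formal arcs on which the Taylor series of $F$ vanishes.

**Theorem 3.1** *For every smooth map $F$, one has $K_m(F)=K_\infty(F)$ for all large $m$. Moreover, exactly one of the following holds.*

(i) *Some $(P_m)$ fails, and $\mathcal O(F)$ is finite.*

(ii) *Every $(P_m)$ holds, and for all large $m$ the epiderivative $ED^mF$ exists and is the zero map on $K_\infty(F)$.*

*Case* (ii) *occurs, in particular, if $F(x)\in C$ for all $x$ near $0$.*

*Proof* The first assertion follows from (4) and Lemma 3.2. The alternative follows from Lemma 3.1(i) and (iv). If $F$ takes values in $C$, so does every $D^m$. □

The finiteness of the set of gaps has a uniform version.

**Theorem 3.2** *Let $n\in\mathbb N$ and let $m_1<m_2<\cdots$ be positive integers. There is $l$ such that no smooth map of $n$ variables, for any finite-dimensional $Y$ and any closed pointed convex cone $C$, has all of $m_1,\dots,m_l$ as gaps.*

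*Proof* By Lemma 3.1(iv) and (4), it suffices to find $l$ such that no $f\in\mathbb R[[x_1,\dots,x_n]]$ with $f(0)=0$ satisfies
$$L_{2m_i}(f)\ne L_{2m_i+2}(f),\qquad i=1,\dots,l.\tag{7}$$
Suppose that a series $f_l$ satisfying (7) exists for every $l$. Let $R$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. It is a real closed field. Define $f\in R[[x]]$ by taking, for each monomial, the class of the sequence of its coefficients in $f_1,f_2,\dots$.

For fixed $i$, the relation in (7) is a first-order condition on finitely many coefficients, and it holds for $f_l$ whenever $l\ge i$. By Łoś's theorem it holds for $f$. Thus the sets $L_j(f)$ do not stabilize, which contradicts Lemma 3.2. □

## 4 Maps with prescribed orders

In the constructions of this section, $C$ is not contained in a ray. Put $e=(e_1+e_2)/2$ and $e'=e_2-e_1\neq0$. For real $g,h$, let
$$\Psi(g,h):=\tfrac12(g-h)^2e_1+\tfrac12(g+h)^2e_2=(g^2+h^2)e+gh\,e'.$$
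Then $\Psi(g,h)\in C$ and $\ell(\Psi(g,h))=g^2+h^2$. All our gaps are detected by the next observation.

**Lemma 4.1** *Let $\eta\ne0$ and $N>0$. Suppose that $\ell\ge\eta^2$ on a set $E\subseteq Y$, and that $E$ contains*
$$y_\delta=(\eta^2+N\delta^2)e+\delta\eta e'\quad\text{for all }|\delta|<1.$$
*Then $E+C$ is not a translate of $C$.*

*Proof* Suppose $E+C=y+C$. Then $y_0-y\in C$ and $\ell(y)\ge\eta^2=\ell(y_0)$, so $y=y_0$. Hence $(y_\delta-y_0)/|\delta|\in C$ for $0<|\delta|<1$. Letting $\delta\to0^\pm$ gives $\pm e'\in C$, which is impossible. □

*Example 4.1* Let $F(w,z)=\Psi(w,z^2)$. It satisfies every $(P_m)$, so $1,2,3\in\mathcal O(F)$. Since $\ell\circ F=w^2+z^4$, we have $K_m=\{0\}$ for $m\ge5$, and these orders belong to $\mathcal O(F)$ as well. However, $D^4(0,1)=\{\Psi(\delta,1)\mid\delta\in\mathbb R\}$. By Lemma 4.1, $\mathcal O(F)=\mathbb N\setminus\{4\}$.

To produce many gaps with few variables, we use the Ackermann hierarchy
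$$A_1(x)=2x,\qquad A_{k+1}(x)=\underbrace{A_k\circ\dots\circ A_k}_{x\text{ times}}(1).$$
For $k=1,2,3,4$, the numbers $A_k(3)$ are $6,8,16,65536$, and $A_5(3)$ is a tower of 65536 twos. It is classical that $k\mapsto A_k(3)$ is not bounded by any primitive recursive function. The following lemma is a standard construction, cf. [10], in the normalization we need.

**Lemma 4.2** *For $k,x\in\mathbb N$, there is a strictly lexicographically decreasing sequence $\omega_j\in\mathbb N_0^k$, $x\le j<A_k(x)$, with $\|\omega_j\|_1<j$.*

*Proof* For $k=1$, take $\omega_j=2x-1-j$. Assume the statement for $k$. Put $x_0=1$ and $x_{i+1}=A_k(x_i)$, so that $x_x=A_{k+1}(x)$. For $i=0,\dots,x-1$, take the sequence $(\omega_j)_{x_i\le j<x_{i+1}}$ given for $(k,x_i)$, and set
$$\omega'_{j+x-1}=(x-1-i,\ \omega_j).$$
The new sequence decreases strictly, and $\|\omega'_{j+x-1}\|_1<j+x-1$. Its indices include $x,\dots,A_{k+1}(x)-1$. □

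**Proposition 4.1** *Let $k\in\mathbb N$ and $J\subseteq\{6,7,\dots,2A_k(3)-1\}$. There is a polynomial map $\Phi:\mathbb R^{k+3}\to C$ with $\Phi(x)=O(\|x\|^4)$ as $x\to0$ and $\mathcal O(\Phi)=\mathbb N\setminus J$.*

*Proof* If $J=\emptyset$, take $\Phi=0$. Assume $J\ne\emptyset$.

*Construction.* Take $(\omega_j)$ from Lemma 4.2 with $x=3$, and define points of $\mathbb N_0^{k+1}$ by
$$\xi^{2j}=(\omega_j,1),\qquad\xi^{2j+1}=(\omega_j,0),\qquad3\le j<A_k(3).$$
The sequence $(\xi^r)$ is strictly lexicographically decreasing. Put $d_r=r/2$ for even $r$ and $d_r=(r-3)/2$ for odd $r$. Then $\|\xi^r\|_1\le d_r$. In the variables $x=(a,b,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{k+1}$, let
$$p_r(a,\xi)=a^{\,d_r-\|\xi^r\|_1}\prod_{i=1}^{k+1}\ \prod_{0\le j<\xi^r_i}(\xi_i-ja).$$
This is a form of degree $d_r$. For $\xi\in\mathbb N_0^{k+1}$, one has $p_r(1,\xi)\ne0$ exactly when $\xi\ge\xi^r$ coordinatewise. Hence
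$$p_m(1,\xi^m)\ne0,\qquad p_r(1,\xi^m)=0\quad\text{for }r<m.\tag{8}$$
Put $g=b^2-a^3$. Let $h_r=p_r$ for even $r$ and $h_r=bp_r$ for odd $r$, and define
$$\Phi=\sum_{r\in J}\Psi(g,h_r).$$
Each $h_r$ is a form of degree at least 3, so $\Phi(x)=O(\|x\|^4)$. As $\Phi$ takes values in $C$, every $(P_m)$ holds, and $S^m=D^m+C$.

*Estimates.* Let $u=(\bar a,\bar b,\bar\xi)\in K_m$. Consider any sequence defining an element of $D^m(u)$, and omit its index. Thus $x/t\to u$ and $\Phi(x)=O(t^m)$. Applying $\ell$ gives
$$g=O(t^{m/2}),\qquad h_r=O(t^{m/2})\quad(r\in J).\tag{9}$$
If $m\ge6$, then $b^2=g+a^3=O(t^3)$. So $\bar b=0$ and
$$h_r=O(t^{r/2})\quad(r\in J).\tag{10}$$
If $m\ge7$, then $b^2/t^3\to\bar a^3$. So $\bar a\ge0$ and
$$h_r^2/t^r\to\eta_r^2,\qquad\text{where }\eta_r:=h_r(\bar a,\bar a^{3/2},\bar\xi).\tag{11}$$

*Orders $m\notin J$ with $m\le6$.* Every $h_r$ with $r\in J$ is $o(t^{m/2})$. For $m\le5$ this holds because its degree is at least 3, and for $m=6$ it follows from (10). Therefore $D^m(u)$ is a nonempty closed subset of the ray $\mathbb R_+e$. It has a least element, so $m\in\mathcal O(\Phi)$.

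*Orders $m\notin J$ with $m\ge7$.* By (9) and (11), $\eta_r=0$ for all $r\in J$ with $r<m$. Along the curve
$$x(t)=\big(t\bar a,\ (t\bar a)^{3/2},\ t\bar\xi\big)$$
we have $x(t)/t\to u$, $g=0$ and $h_r=t^{r/2}\eta_r$. Since $m\notin J$, it follows that $\Phi(x(t))=o(t^m)$. Thus $0\in D^m(u)\subseteq C$ and $S^m(u)=C$. Again $m\in\mathcal O(\Phi)$.

*Orders $m\in J$.* Take $u=(1,0,\xi^m)$ and $\eta=p_m(1,\xi^m)\ne0$. Every sequence defining an element of $D^m(u)$ satisfies $h_m^2/t^m\to\eta^2$. This follows from (11) if $m\ge7$, and from $h_6=p_6$ if $m=6$. Hence $\ell\ge\eta^2$ on $D^m(u)$.

For $|\delta|<1$ and $0<t<1$, consider
$$x(t)=\big(t,\ (t^3+\delta t^{m/2})^{1/2},\ t\xi^m\big).$$
Then $x(t)/t\to u$, $g=\delta t^{m/2}$ and $h_m/t^{m/2}\to\eta$. By (8), $h_r=0$ for $r<m$. For $r>m$, we have $h_r=O(t^{r/2})=o(t^{m/2})$. Therefore
$$(\eta^2+|J|\delta^2)e+\delta\eta e'\in D^m(u).$$
By Lemma 4.1, $m\notin\mathcal O(\Phi)$. □

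We can now answer the question of Sect. 1.

**Theorem 4.1** *Let $C$ be a closed pointed convex cone, not contained in a ray, in a finite-dimensional space $Y$. For $M\subseteq\mathbb N$, the following are equivalent.*

(i) *$M=\mathcal O(F)$ for a smooth map $F$ from some $\mathbb R^n$ to $Y$.*

(ii) *$M=\mathcal O(F)$ for a polynomial map $F$ from some $\mathbb R^n$ to $Y$.*

(iii) *$1\in M$, the set $M$ is finite or cofinite, and none of $2,3,5$ is a gap of $M$.*

*If* (iii) *holds and all gaps of $M$ are smaller than $2A_k(3)$, then $n=k+6$ variables suffice in* (ii).

*Proof* Clearly (ii) implies (i). By Proposition 3.1 and Theorem 3.1, (i) implies (iii).

Assume (iii). Then $M$ has finitely many gaps, so they are smaller than $2A_k(3)$ for some $k$. Let $J$ be the set of gaps other than 4, and take $\Phi$ from Proposition 4.1.

If 4 is not a gap, put $\Phi'=\Phi$. Otherwise add two variables and put
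$$\Phi'(x,w,z)=\Phi(x)+\Psi(w,z^2).$$
This map takes values in $C$, so $1,2,3\in\mathcal O(\Phi')$. Since $\Phi(x)=O(\|x\|^4)$, we have $D^4\Phi'(0,0,1)=\{\Psi(\delta,1)\mid\delta\in\mathbb R\}$, and so $4\notin\mathcal O(\Phi')$. For $m\ge5$, the estimate $\Phi'=O(t^m)$ forces $w,z=o(t)$. The added term lies in $C$ and vanishes for $w=z=0$. Hence $S^m\Phi'(u,0,0)=S^m\Phi(u)$, and the other values of $S^m\Phi'$ are empty.

In both cases, $\mathcal O(\Phi')$ is the complement of the set of gaps of $M$. If $M$ is cofinite, take $F=\Phi'$.

If $M$ is finite, let $\mu=\max M$. Add a variable $v$ and put $F=\Phi'-v^\mu e$. For $m<\mu$, the new term does not affect the values of $S^m$. For $m=\mu$, it translates each of them. For $m>\mu$, take $v=t^{m/\mu}$ and set the other variables to zero. This gives $-e\in D^mF(0)$, so $(P_m)$ fails. Thus $\mathcal O(F)=M$. □

By Theorem 3.2, no fixed number of variables realizes all the sets in (iii). To measure this, define
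$$\rho(n):=\sup_F\ \min\{m\in\mathcal O(F)\mid m\ge6\}.$$
The supremum is over all finite-dimensional $Y$, all closed pointed convex cones $C$, and all smooth maps of $n$ variables having an epiderivative of some order at least 6.

**Theorem 4.2** *The number $\rho(n)$ is finite for every $n$, and $\rho$ is bounded by a computable function. However,*
$$\rho(k+3)\ge2A_k(3)\quad\text{for all }k\in\mathbb N,$$
*so $\rho$ is not bounded by any primitive recursive function. The lower bound already holds for polynomial maps with $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.*

*Proof* If the minimum in the definition equals $\mu$, then $6,\dots,\mu-1$ are gaps. Apply Theorem 3.2 with $m_i=i+5$. Its proof gives an $l$ for which (7) has no solution, and every such $l$ yields $\rho(n)\le l+5$.

For given $n$ and $l$, the solvability of (7) is a first-order sentence about $\mathbb R$, which is decidable by Tarski's theorem. Testing $l=1,2,\dots$ therefore computes a bound.

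For the lower bound, use Proposition 4.1 with $J=\{6,\dots,2A_k(3)-1\}$. □

We have not determined the exact growth of $\rho$. In particular, we do not prove an upper bound of Ackermann type.

## 5 Applications to optimality conditions

For a smooth map $F$, the origin is a *local strict efficient solution of order $m$* if there is $\alpha>0$ such that $\operatorname{dist}(F(x),-C)\ge\alpha\|x\|^m$ near $0$; see [1, 9]. By compactness of the unit sphere, this is equivalent to
$$0\notin S^m(u)\quad\text{for all }u\ne0,\tag{12}$$
a vector form of the criterion in [13].

**Proposition 5.1** *Let $F$ be smooth, with $\mathcal O(F)$ infinite.*

(i) *If the origin is a local strict efficient solution of order $\mu$, then $ED^mF$ exists for every $m>\mu$.*

(ii) *The origin is a local strict efficient solution of some order if and only if $K_\infty(F)=\{0\}$.*

*Proof* Every $(P_m)$ holds. If $u\in K_{\mu+1}$, then $0\in S^\mu(u)$. Hence (12) at order $\mu$ gives $K_m=\{0\}$ for all $m>\mu$. Lemma 3.1(iv) yields (i), and Theorem 3.1 yields $K_\infty=\{0\}$.

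Conversely, let $K_\infty=\{0\}$. For large $m$, Theorem 3.1 shows that $S^m(u)$ is empty for all $u\ne0$, so (12) holds. □

Below the order of strict efficiency, the epiderivative may be missing at every order from 6 on.

*Example 5.1* Let $C=\mathbb R^2_+$ and $\mu=2A_k(3)$. Let $\Phi$ be the map constructed in Proposition 4.1 for $J=\{6,\dots,\mu-1\}$, and put
$$F(x)=\Phi(x)+\|x\|^\mu e,\qquad x\in\mathbb R^{k+3}.$$
This is a polynomial map with $\ell(F(x))\ge\|x\|^\mu$, so the origin is a strict efficient solution of order $\mu$.

It is not strict of any smaller order. Indeed, each $p_r$ has at least two linear factors, and at most one of them involves $\xi_{k+1}$. So $\Phi$ vanishes on the $\xi_{k+1}$-axis.

The added term does not change $S^m$ for $m<\mu$, and it translates the values of $S^\mu$. Together with Proposition 5.1(i), which applies by Theorem 3.1, this gives
$$\mathcal O(F)=\{1,\dots,5\}\cup\{\mu,\mu+1,\dots\}.$$
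For $k=4$, we obtain a problem with two objectives and seven variables whose epiderivative fails to exist precisely at the orders $6,\dots,131071$.

*Remark 5.1* For the problem of minimizing $F(x)$ subject to $G(x)\in-D$, the conditions in [1, Sect. 4] use $ED^m(F,G)$ with respect to the cone $C\times D$. For smooth finite-dimensional data, Theorem 3.1 shows that the multiplier inequality in [1, Theorem 4.1] can restrict the multipliers at only finitely many orders. At every large order, the epiderivative either does not exist or vanishes on its domain. Also, $C\times D=\mathbb R^2_+$ for a scalar objective with one inequality constraint. So all the patterns of Theorem 4.1 occur already for such problems.

*Remark 5.2* Smooth real-valued functions have no gaps, but the results on the cones $K_m$ still apply. At a local minimizer, $K_m$ is the set of directions in which the lower derivative of order $m$ from [13] is finite. Theorem 3.1 says that, for every $C^\infty$ function, raising the order eventually removes no further direction. On the other hand, $K_m(\ell\circ\Phi)=K_m(\Phi)$ for the maps of Proposition 4.1. Hence a nonnegative polynomial in $k+3$ variables can have
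$$K_6\supsetneq K_7\supsetneq\dots\supsetneq K_{2A_k(3)}.$$

## References

1. Anh, N.L.H.: Higher-order optimality conditions for strict and weak efficient solutions in set-valued optimization. Positivity **20**, 499–514 (2016)
2. Becker, J., Denef, J., Lipshitz, L., van den Dries, L.: Ultraproducts and approximation in local rings I. Invent. Math. **51**, 189–203 (1979)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Bochnak, J., Risler, J.-J.: Sur les exposants de Łojasiewicz. Comment. Math. Helv. **50**, 493–507 (1975)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Optimality of orders one to three and beyond: characterization and evaluation complexity in constrained nonconvex optimization. arXiv:1705.07285 (2017)
6. Greenberg, M.J.: Rational points in Henselian discrete valuation rings. Publ. Math. IHÉS **31**, 59–64 (1966)
7. Hartshorne, R.: Connectedness of the Hilbert scheme. Publ. Math. IHÉS **29**, 5–48 (1966)
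8. Jahn, J., Rauh, R.: Contingent epiderivatives and set-valued optimization. Math. Methods Oper. Res. **46**, 193–211 (1997)
9. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
10. Moreno Socías, G.: Length of polynomial ascending chains and primitive recursiveness. Math. Scand. **71**, 181–205 (1992)
11. Rodríguez-Marín, L., Sama, M.: About contingent epiderivatives. J. Math. Anal. Appl. **327**, 745–762 (2007)
12. Seidenberg, A.: On the length of a Hilbert ascending chain. Proc. Am. Math. Soc. **29**, 443–450 (1971)
13. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
14. Temkin, M.: Functorial desingularization over $\mathbf Q$: boundaries and the embedded case. Israel J. Math. **224**, 455–504 (2018); arXiv:0912.2570
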